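\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\kofn}{$k$-of-$n$}
\newcommand{\smt}{\textsf{SMT}$(k)$ problem}
\newcommand{\cmt}{\textsf{CMT}$(k)$ problem}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Wb}{\overline{W}}

\title{The Price of Saturation in Standard $k$-of-$n$ Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In conservative \kofn{} testing with independent tests, a routing has maximum throughput if it saturates all processors or, for permutation routings, a suffix of them. Neither criterion is valid for standard \kofn{} testing, in which testing stops as soon as the answer is known. We determine how badly they can fail. A standard routing that saturates all processors achieves at least a $1-1/e$ fraction of the maximum throughput, and one with a saturated suffix achieves at least $1/3$. Both constants are best possible, the second when adaptive strategies are allowed. The first result rests on a sharp bound for decision trees: if a \kofn{} function of independent bits takes each value with probability at least $1/e$, then every randomized tree computing it without error reads some bit with probability at least $1-1/e$.
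\end{abstract}

\section{Introduction}

In \kofn{} testing, an item is subject to $n$ independent pass/fail tests, and is rejected if it fails at least $k$ of them. Under {\em standard} testing, work on the item ends as soon as the decision is known. Under {\em conservative} testing, it ends early only if the item is rejected. In the \textsc{MaxThroughput} problem, each test has its own processor, and each processor has a rate limit. A {\em routing} divides a stream of items among testing strategies, and the aim is to handle as many items per unit time as the limits allow.

Hellerstein, \"Ozkan and Sellie~\cite{HOS} solved the conservative problem with a combinatorial algorithm, extending work of Kodialam~\cite{Kod} and Condon et al.~\cite{CDHW} for $k=1$. Their proof of optimality uses two facts. A routing is optimal if it {\em saturates} every processor, that is, runs it at its rate limit. A routing along permutations is also optimal if it has a {\em saturated suffix}, a set of saturated processors that items always visit last. They pointed out, using a $2$-of-$3$ instance, that saturation does not imply optimality for standard testing.

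We ask how much it does imply. If every processor is busy all the time, how much throughput can be gained by routing the items differently? We call the worst-case ratio the {\em price of saturation}. To our knowledge it has not been studied.

There is no general reason for this ratio to be bounded. Suppose the task is to decide whether $n=2m$ tests all have the same value, where $m$ of them almost always fail and the other $m$ almost always pass. Performing one random test of each kind puts a load of about $1/m$ per item on each processor. Exhausting a randomly chosen kind first puts a load of about $1/2$ on each. With equal rate limits, either rule saturates all processors, and their throughputs differ by a factor of order $n$.

\paragraph{Our Results.}
For standard \kofn{} testing, with arbitrary $k$, $n$, probabilities and rate limits, we prove the following.

\begin{itemize}
\item A routing that saturates all processors achieves at least a $1-1/e$ fraction of the maximum throughput. The constant is best possible, even for permutation routings (Theorem~\ref{thm:all}). Thus the price of saturation is exactly $e/(e-1)$.
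\item A routing with a saturated suffix achieves at least $1/3$ of the maximum throughput. The constant is best possible when strategies may order the suffix adaptively (Theorem~\ref{thm:suffix}).
\end{itemize}

The first result uses a lower bound on the load of the busiest processor, in terms of the rejection probability alone (Theorem~\ref{thm:load}). That bound also lets us compare the two kinds of testing. If the rate limits are equal and items are rejected with probability at least $1/e$, then conservative testing loses at most a factor $e/(e-1)$ in throughput, and this is again tight (Corollary~\ref{cor:equal}).

Finally, we show that the Equalizing Algorithm of~\cite{CDHW,HOS} can be adapted to standard testing. It always produces a permutation routing with a saturated suffix, so the above guarantees apply to it (Theorem~\ref{thm:alg}).

We do not determine the best constant for {\em permutation} routings with a saturated suffix. We show that it lies between $1/3$ and $2/5$.

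\section{Related Work}

The closest work is~\cite{HOS}, whose model and terminology we use. That paper also solves the standard problem exactly by the ellipsoid method, following Deshpande and Hellerstein~\cite{DH}, but gives no guarantee for saturating routings. Its proof that saturation suffices in the conservative case counts the failed tests in the system, and our arguments start from the same count. For $k=1$, the count reflects a polymatroid structure found by Kodialam~\cite{Kod} and placed in a general framework by Hellerstein and Lidbetter~\cite{HL}.

Treating rejected and accepted items separately goes back to the algorithms of Ben-Dov~\cite{BD} and Salloum and Breuer~\cite{SB} for minimizing the expected cost of testing one item. For that problem, Gkenosis et al.~\cite{GGHK} showed that a well-chosen fixed order loses at most a factor $2$, and Nielsen, Rohwedder and Schewior~\cite{NRS} showed that this is tight. Those results compare the best strategies of two classes, whereas ours must hold for the worst saturating routing. Our example for the constant $1/3$ uses the probabilities from the construction in~\cite{NRS}.

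The largest probability with which a randomized decision tree reads any one bit is called its {\em revealment}~\cite{BSW,SS}. It can be polynomially small in $n$ for balanced monotone functions~\cite{BSW}. General lower bounds in terms of influences and Fourier coefficients appear in~\cite{OSSS,SS}. Theorem~\ref{thm:load} is a revealment bound for threshold functions under arbitrary product distributions, and its proof does not use those inequalities.

We borrow two standard devices from reliability theory. One is to bound a survival function with increasing failure rate by an exponential~\cite{BP}. The other is to compare a log-concave sequence with a geometric one by counting sign changes~\cite{KPB}.

\section{Problem Definitions}

An item is a random $x\in\{0,1\}^n$ with independent coordinates. It passes test $i$ ($x_i=1$) with probability $p_i\in(0,1)$, and fails it with probability $q_i=1-p_i$. Let $Z$ be the number of 0's in $x$. Let $Z_S$ be the number among the tests in a set $S$, and $Z_{-i}$ the number among the tests other than $i$. Fix $1\le k\le n$, and put $k'=n-k+1$. The \kofn{} function is $f(x)=0$ if $Z\ge k$, and $f(x)=1$ otherwise. We write
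\[
P_0=\PP[Z\ge k],\qquad P_1=1-P_0,\qquad U_0=\E(Z-k)^+,\qquad U_1=\E(n-Z-k')^+ .
\]
Exchanging the values 0 and 1 exchanges $p_i$ with $q_i$, $k$ with $k'$, $P_0$ with $P_1$, and $U_0$ with $U_1$. We refer to this as {\em symmetry}.

A {\em strategy} is a decision tree that computes $f$ and never repeats a test. It must observe at least $k$ 0's to output 0, and at least $k'$ 1's to output 1. It is {\em standard} if it stops as soon as either has happened. It is {\em conservative} if it stops exactly when it has observed $k$ 0's or performed all tests. Let $g(T,i)$ be the probability that strategy $T$ performs test $i$. The {\em load} on $i$ of a distribution over strategies is the expected value of $g(T,i)$.

Given rate limits $r_i>0$, a {\em routing} assigns a flow $z_T\ge0$ to each strategy so that
\[
\sum_T g(T,i)\,z_T\le r_i\qquad\text{for all } i .
\]
It {\em saturates} processor $i$ if equality holds for $i$. Its {\em throughput} is $\sum_T z_T$. The \smt{} is to maximize throughput using standard strategies, and the \cmt{} is to do so using conservative ones. We write $F^*$ for the optimum of the \smt. Allowing trees that continue after $f(x)$ is known would not change $F^*$. We exclude them because they can saturate processors with useless tests.

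A {\em permutation routing} uses only strategies that perform the tests in a fixed order. A routing has a {\em saturated suffix} if it saturates every processor in some nonempty set $Q$, and each strategy it uses performs a test in $Q$ only after performing all tests outside $Q$. For permutation routings, this is the notion used in~\cite{HOS}.

A nonnegative sequence $(w_j)$ is {\em log-concave} if its support is an interval and $w_j^2\ge w_{j-1}w_{j+1}$ for all $j$. We use the classical fact that the distribution of a sum of independent Bernoulli variables is log-concave (see~\cite{TT}).

\section{Routings that Saturate All Processors}

We first record two simple lemmas. For a vector $y\ge0$, call $\sum_i y_i\,g(T,i)$ the {\em $y$-cost} of $T$.

\begin{lem}\label{lem:compare}
Let $R$ be a standard or conservative routing with throughput $F$. Let $y\ge0$ be nonzero and supported on processors saturated by $R$. Suppose every strategy used by $R$ has $y$-cost at most $C$, and every standard strategy has $y$-cost at least $\rho C$. Then $F\ge\rho F^*$.
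\end{lem}

\begin{proof}
Summing the rate constraints with weights $y_i$ gives $\rho CF^*\le\sum_i y_ir_i\le CF$. The middle term is positive, so $C>0$.
\end{proof}

\begin{lem}\label{lem:count}
Let $T$ be a strategy and $S$ a set of tests. The expected numbers of 0's and of 1's that $T$ observes in $S$ are $\sum_{i\in S}q_i\,g(T,i)$ and $\sum_{i\in S}p_i\,g(T,i)$. If $s_i^b$ is the probability that $T$ outputs $b$ without performing test $i$, then
\[
\sum_{i=1}^n q_is_i^0\le U_0\qquad\text{and}\qquad\sum_{i=1}^n p_is_i^1\le U_1 .
\]
\end{lem}

\begin{proof}
Whether $T$ performs test $i$ does not depend on $x_i$, which gives the first claim. The event defining $s_i^0$ does not depend on $x_i$ either. Hence $\sum_i q_is_i^0$ is the expected number of unobserved 0's, counted only when $f(x)=0$. This count is at most $(Z-k)^+$. The last inequality follows by symmetry.
\end{proof}

A standard strategy observes between $kP_0$ and $k$ 0's in expectation, and between $k'P_1$ and $k'$ 1's. So these lemmas already show that saturating all processors guarantees a fraction $\max(P_0,P_1)\ge1/2$ of the optimum. To do better when $P_0$ is near $1/2$, we show that some processor must then see most of the items.

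\subsection{The Load on the Busiest Processor}

For $0<P<1$, let
\[
\phi(P)=\int_0^1P^t\,dt=\frac{1-P}{\ln(1/P)} .
\]
This function is increasing, and $\phi(1/e)=1-1/e$.

\begin{lem}\label{lem:over}
Let $S$ be a set of tests, and let $q(S)=\sum_{i\in S}q_i$.
\begin{enumerate}
\item[(a)] If $|S|\ge n-k$, then $U_0\le P_0\,q(S)$.
\item[(b)] If $|S|\ge n-k+1$, then $U_0\le(1-\phi(P_1))\,q(S)$.
\item[(c)] If $|S|\ge n-k+1$ and $P_1\ge1/e$, then $U_0\le P_0\,q(S)/(e-1)$.
\end{enumerate}
\end{lem}

\begin{proof}
For $t\in[0,1]$, let $\PP_t$ be the product distribution in which each test $i\in S$ fails with probability $tq_i$, and the other tests are unchanged. Put $u(t)=\E_t(Z-k)^+$ and $h(t)=\PP_t[Z<k]$. At most $k$ tests lie outside $S$, so $u(0)=0$. Also
\[
u'(t)=\sum_{i\in S}q_i\,\PP_t[Z_{-i}\ge k]\le q(S)\,(1-h(t)).
\]
Therefore
\begin{equation}\label{eq:int}
U_0\le q(S)\int_0^1(1-h(t))\,dt .
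\end{equation}
Since $h(t)\ge h(1)=P_1$, this proves (a).

In case (b) we have $h(0)=1$. We claim that $\ln h$ is concave. For $0<t\le1$,
\[
-h'(t)=\sum_{i\in S}q_i\,\PP_t[Z_{-i}=k-1],
\]
and for each $i\in S$,
\[
h(t)=\PP_t[Z_{-i}\le k-2]+(1-tq_i)\,\PP_t[Z_{-i}=k-1].
\]
Hence
\[
-\frac{h'(t)}{h(t)}=\sum_{i\in S}\frac{q_i}{H_i(t)+1-tq_i},
\qquad\text{where}\quad
H_i(t)=\sum_{j=0}^{k-2}\frac{\PP_t[Z_{-i}=j]}{\PP_t[Z_{-i}=k-1]} .
\]
It suffices to show that $H_i$ is nonincreasing. Each of its terms is a product of ratios of the form $\PP_t[Z_{-i}=j]/\PP_t[Z_{-i}=j+1]$. As a function of the failure probability $v$ of one test other than $i$, such a ratio is
\[
\frac{(1-v)\pi_j+v\pi_{j-1}}{(1-v)\pi_{j+1}+v\pi_j},
\]
where $\pi$ is the distribution of the number of 0's in the remaining $n-2$ tests. Its derivative in $v$ has the sign of $\pi_{j-1}\pi_{j+1}-\pi_j^2\le0$. This proves the claim. It follows that $h(t)\ge h(1)^t=P_1^t$, and (b) follows from~\eqref{eq:int}.

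For (c), note that $v\mapsto1-\phi(1-v)=\int_0^1(1-(1-v)^t)\,dt$ is convex. It tends to $0$ as $v\to0$, and equals $1/e$ at $v=1-1/e$. So it is at most $v/(e-1)$ between these points. Take $v=P_0$ in (b).
\end{proof}

\begin{thm}\label{thm:load}
Let $P=\min(P_0,P_1,1/e)$. There is a positive vector $y$ such that every strategy has $y$-cost at least $\phi(P)\sum_iy_i$. Consequently, every distribution over strategies puts load at least $\phi(P)$ on some processor. For each $P\in(0,1/e]$, the constant $\phi(P)$ is best possible.
\end{thm}

\begin{proof}
Number the tests so that $q_1\ge\dots\ge q_n$, and put
\[
p=p_k,\qquad q=q_k,\qquad\lambda=\sum_{i<k}p_i,\qquad\mu=\sum_{i>k}q_i,\qquad y_i=\min(pq_i,\,qp_i).
\]
Then $y_i=qp_i$ for $i\le k$, and $y_i=pq_i$ for $i\ge k$. Hence $\sum_iy_i=p\mu+q\lambda+pq$. For any strategy $T$, Lemma~\ref{lem:count} gives
\[
\sum_iy_i\,(1-g(T,i))=\sum_iy_i(s_i^0+s_i^1)\le pU_0+qU_1 .
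\]
So it is enough to show that
\begin{equation}\label{eq:goal}
pU_0+qU_1\le(1-\phi(P))\,(p\mu+q\lambda+pq).
\end{equation}
We will apply Lemma~\ref{lem:over} to $U_0$ with the sets $\{k+1,\dots,n\}$ and $\{k,\dots,n\}$. By symmetry, it applies to $U_1$ with the sets $\{1,\dots,k-1\}$ and $\{1,\dots,k\}$.

Suppose first that $P_1\le1/e$, so that $P=P_1$. Part (b) gives $U_0\le(1-\phi(P))(\mu+q)$, and part (a) gives $U_1\le P\lambda$. Since $P\le1/e\le1-\phi(P)$, inequality~\eqref{eq:goal} follows. The case $P_0\le1/e$ is symmetric.

Now suppose that $1/e\le P_0\le1-1/e$. We claim that
\begin{equation}\label{eq:half}
U_0-\frac{\mu}{e}\le\Bigl(P_0-\frac1e\Bigr)\frac{q}{e-2}.
\end{equation}
By parts (a) and (c), the left side is at most each of
\[
\Bigl(P_0-\frac1e\Bigr)\mu\qquad\text{and}\qquad\frac{P_0\,q}{e-1}+\Bigl(\frac{P_0}{e-1}-\frac1e\Bigr)\mu .
\]
The coefficient of $\mu$ is nonnegative in the first expression and nonpositive in the second. At $\mu=q/(e-2)$, both equal the right side of~\eqref{eq:half}. Thus the first proves the claim when $\mu\le q/(e-2)$, and the second proves it otherwise.

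By symmetry, $U_1-\lambda/e\le(P_1-1/e)\,p/(e-2)$. Since $P_0+P_1=1$,
\[
pU_0+qU_1\le\frac{p\mu+q\lambda}{e}+pq\,\frac{1-2/e}{e-2}=\frac{p\mu+q\lambda+pq}{e},
\]
which is~\eqref{eq:goal}.

For sharpness, take $k=1$ and $p_i=P^{1/n}$, and perform the tests in uniformly random order. All loads are equal. By Lemma~\ref{lem:count}, their value is $(1-P)/(n(1-P^{1/n}))$, which tends to $\phi(P)$.
\end{proof}

\subsection{The Price of Saturation}

\begin{thm}\label{thm:all}
If a routing for the \smt{} saturates all processors, then its throughput is at least $(1-1/e)F^*$. No larger constant is valid for all instances, even for permutation routings.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:compare} in one of three ways.
\begin{itemize}
\item If $P_0\ge1-1/e$, take $y_i=q_i$. By Lemma~\ref{lem:count}, we may use $C=k$ and $\rho=P_0$.
\item If $P_1\ge1-1/e$, take $y_i=p_i$, $C=k'$ and $\rho=P_1$.
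\item If $P_0,P_1\ge1/e$, take $y$ from Theorem~\ref{thm:load}, $C=\sum_iy_i$ and $\rho=1-1/e$.
\end{itemize}

For sharpness, let $m\ge2$, $n=2m$ and $k=m+1$, so that $k'=m$. There is a set $S_0$ of $m$ tests with $p_i=1/m^2$, and a set $S_1$ of $m$ tests with $q_i=1/m$.

Choose $b\in S_1$ uniformly, and order the tests as follows: first $S_1\setminus\{b\}$, then $S_0$ in uniformly random order, then $b$. The first $m-1$ tests cannot determine $f$, so each load in $S_1$ is at least $1-1/m$. With probability at least $1-1/m$, independently of $S_1$, the item fails all of $S_0$. In that event at least $m-Z_{S_1}$ tests of $S_0$ are performed, and $\E Z_{S_1}=1$. So every load is at least $(1-1/m)^2$. Let the rate limits equal these loads. One unit of flow then gives a permutation routing that saturates all processors.

Now consider a different rule. Perform the tests of $S_1$ in uniformly random order until one fails; if none does, then $f(x)=1$. After a failure, perform $S_0$ and then the rest of $S_1$, stopping when $f(x)$ is known. Let $\beta=1-(1-1/m)^m$. Each load in $S_0$ is at most $\beta$. The first stage performs $m\beta$ tests in expectation. The last stage is reached only if the item passes a test of $S_0$, so each load in $S_1$ is at most $\beta+1/m$. Thus $F^*\ge(1-1/m)^2/(\beta+1/m)$, which tends to $e/(e-1)$.
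\end{proof}

\subsection{The Equal Rates Case}

Lemma~3 of~\cite{HOS} states that when all rate limits are equal, some conservative routing saturates every processor. It sends flow along the cyclic shifts $(i,\dots,n,1,\dots,i-1)$ in proportion to $q_{i-1}$, where $q_0=q_n$. We can now compare this routing with the best standard one.

\begin{cor}\label{cor:equal}
Suppose all rate limits are equal and $P_0\ge1/e$. Then the optimum of the \cmt{} is at least $(1-1/e)F^*$, and the constant is best possible.
\end{cor}

\begin{proof}
Either the first or the third case in the proof of Theorem~\ref{thm:all} applies. In both, the upper bound $C$ also holds for conservative strategies, which observe at most $k$ 0's. Apply Lemma~\ref{lem:compare} to the cyclic routing.

For sharpness, use the probabilities in that proof with all rate limits equal to $1$. Then $P_0\to1-1/e$ and $F^*\ge1/(\beta+1/m)$. A conservative strategy observes $\min(k,Z)\ge Z_{S_0}$ 0's. By Lemma~\ref{lem:count}, the conservative optimum is at most $\E Z/\E Z_{S_0}$, which tends to $1$.
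\end{proof}

Some assumption on $P_0$ is needed. For $k=n$ and $p_i=1/2$, conservative testing performs all $n$ tests, while standard testing performs fewer than two on average.

\section{Routings with a Saturated Suffix}

When an item reaches a suffix $Q$, the number of further failures needed to reject it is random. The processors in $Q$ therefore solve a mixture of threshold problems, and Theorem~\ref{thm:all} does not apply. However, the mixing weights are log-concave. We will deduce that either the expected number of 0's observed in $Q$, or the expected number of 1's, is within a factor $3$ of the least possible.

\subsection{An Inequality for Log-Concave Sequences}

Define the {\em skew} of a positive sequence $u_1,\dots,u_m$ to be
\[
\frac{\sum_i(m+1-2i)\,u_i}{(m+1)\sum_iu_i}\in(-1,1),
\]
and give the empty sequence skew $0$. Reversing a sequence negates its skew. Let $\sigma_m(\tau)$ be the skew of $e^{-\tau},e^{-2\tau},\dots,e^{-m\tau}$.

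\begin{lem}\label{lem:geom}
For $m\ge2$ and $\tau>0$,
\[
\frac{1-e^{-\tau(m-1)}}{6}\le\sigma_m(\tau)\le\frac{\tau(m-1)}{6}.
\]
\end{lem}

\begin{proof}
Let $D=|m+1-2i|$, with $i$ uniform in $\{1,\dots,m\}$. Then $D\le m-1$ and $\E D^2=(m^2-1)/3$. Pairing $i$ with $m+1-i$ gives
\[
(m+1)\,\sigma_m(\tau)=\frac{\E[D\sinh(\tau D/2)]}{\E[\cosh(\tau D/2)]}.
\]
We have $\E D^{2s+2}\le(2s+1)\,\E D^2\,\E D^{2s}$ for all integers $s\ge0$. This is an equality for $s=0$, and follows from $D^2\le3\,\E D^2$ otherwise. Comparing power series term by term, the quotient is at most $(\tau/2)\,\E D^2$. This is the upper bound.

The functions $D\tanh(\tau D/2)$ and $\cosh(\tau D/2)$ both increase with $D$, so they are nonnegatively correlated. Hence the quotient is at least $\E[D\tanh(\tau D/2)]$. By concavity of $\tanh$ on $[0,\infty)$, this is at least $\tanh(\tau(m-1)/2)\,\E D^2/(m-1)$. Thus $\sigma_m(\tau)\ge\frac13\tanh(\tau(m-1)/2)$. The lower bound follows because $\tanh(v/2)\ge(1-e^{-v})/2$ for $v\ge0$.
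\end{proof}

Given weights $w_1,\dots,w_N$ and $z\in\{0,\dots,N\}$, put
\[
W(z)=\sum_{j\le z}w_j,\qquad\Wb(z)=\sum_{j>z}w_j,\qquad A(z)=\sum_{j\le z}jw_j,\qquad B(z)=\sum_{j>z}(N+1-j)w_j,
\]
where $j$ ranges over $1,\dots,N$. Define
\[
a(z)=z\,\Wb(z)-2A(z),\qquad b(z)=(N-z)\,W(z)-2B(z).
\]

\begin{lem}\label{lem:lc}
Let $w_1,\dots,w_N$ be log-concave, and let $Y$ be any random variable with values in $\{0,\dots,N\}$. Then $\E\,a(Y)\le0$ or $\E\,b(Y)\le0$.
\end{lem}

\begin{proof}
Suppose both expectations are positive. We may assume that all $w_j>0$. Indeed, extending $w$ beyond its support by sufficiently steep geometric tails preserves log-concavity and both strict inequalities.

\medskip\noindent{\em Step 1: reduction to two adjacent values.}
For $1\le z\le N$,
\[
\frac{a(z)-a(z-1)}{w_z}=\frac{\Wb(z)}{w_z}-(3z-1),\qquad
\frac{b(z)-b(z-1)}{w_z}=3(N-z)+2-\frac{W(z-1)}{w_z}.
\]
By log-concavity, $\Wb(z)/w_z$ is nonincreasing and $W(z-1)/w_z$ is nondecreasing. So the piecewise linear functions through the points $(W(z),a(z))$, and through the points $(W(z),b(z))$, are concave.

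Replace $Y$ by a variable on two adjacent values $\{l,l+1\}$ with the same value of $\E\,W(Y)$. By Jensen's inequality, both expectations remain positive. Since $a(0)=0$, concavity also shows that
\begin{equation}\label{eq:al}
a(l)>0\quad\text{if } l\ge1 .
\end{equation}

\medskip\noindent{\em Step 2: the skews on either side.}
Put $m=N-l-1$. Let $\theta$ be the skew of $w_1,\dots,w_l$, and $\theta'$ the skew of $w_{l+2},\dots,w_N$. By definition,
\[
2A(l)=(l+1)(1-\theta)\,W(l),\qquad2B(l+1)=(m+1)(1+\theta')\,\Wb(l+1).
\]
The term $w_{l+1}$ has coefficient $2(l+1)$ in $2A(l+1)$, and coefficient $2(m+1)$ in $2B(l)$. Since $|\theta|,|\theta'|<1$, it follows that for $z\in\{l,l+1\}$,
\[
a(z)\le(l+1)\bigl(\Wb(z)-(1-\theta)W(z)\bigr),\qquad
b(z)\le(m+1)\bigl(W(z)-(1+\theta')\Wb(z)\bigr).
\]
Taking expectations gives $\E\,\Wb(Y)>(1-\theta)\,\E\,W(Y)$ and $\E\,W(Y)>(1+\theta')\,\E\,\Wb(Y)$. Hence
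\begin{equation}\label{eq:prod}
(1-\theta)(1+\theta')<1 .
\end{equation}
So $\theta>0$ or $\theta'<0$. Reversing $w$ and replacing $Y$ by $N-Y$ exchanges $a$ with $b$, $l$ with $m$, and $\theta$ with $-\theta'$. We may therefore assume that $\theta>0$. In particular, $l\ge2$.

\medskip\noindent{\em Step 3: comparison with a geometric sequence.}
We have $0<\theta<(l-1)/(l+1)$, and these bounds are the limits of $\sigma_l(\tau)$ as $\tau\to0$ and $\tau\to\infty$. Choose $\tau>0$ with $\sigma_l(\tau)=\theta$, and put $\gamma=e^{-\tau}$. For a suitable $c>0$, the differences $\Delta_j=w_j-c\gamma^j$ satisfy
\[
\sum_{j\le l}\Delta_j=\sum_{j\le l}j\Delta_j=0 .
\]
The sequence $d_j=\ln(w_j/(c\gamma^j))$ is concave. We claim that
\begin{equation}\label{eq:tail}
0\ge d_l\ge d_{l+1}\ge\dots\ge d_N .
\end{equation}
If $\Delta_1=\dots=\Delta_l=0$, this follows from $d_{l-1}=d_l=0$. Otherwise, let $i\le l$ be the first index with $\Delta_i>0$. Since $\sum_{j\le l}(j-i+\frac12)\Delta_j=0$, some $i'$ with $i<i'\le l$ has $\Delta_{i'}<0$. Then $d_i>0>d_{i'}$, and concavity gives~\eqref{eq:tail}.

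By~\eqref{eq:tail}, $\Wb(l)\le c\gamma^{l+1}\sum_{i=0}^m\gamma^i$. By Jensen's inequality with weights proportional to $j$,
\[
2A(l)=2c\sum_{j\le l}j\gamma^j\ge c\,l(l+1)\,\gamma^{(2l+1)/3}.
\]
Substituting both bounds into~\eqref{eq:al} yields
\[
\sum_{i=0}^m\gamma^i>(l+1)\,\gamma^{-(l+2)/3}.
\]
In particular, $m>l$. The last two terms on the left are each at most $1$, so
\[
\frac{1-\gamma^{m-1}}{1-\gamma}>(l-1)\,\gamma^{-(l+2)/3}.
\]
Writing $t=\tau(l-1)$, we obtain
\[
1-\gamma^{m-1}>(l-1)(e^\tau-1)\,e^{t/3}\ge t\,(1+t/3).
\]
This also shows that $t<1$.

By~\eqref{eq:tail}, $w_{l+1+i}/\gamma^i$ is nonincreasing in $i$. Under weights proportional to $\gamma^i$ on $1,\dots,m$, it is therefore nonnegatively correlated with $m+1-2i$. This means that $\theta'\ge\sigma_m(\tau)$. Lemma~\ref{lem:geom} now gives $\theta\le t/6$ and $\theta'\ge t(1+t/3)/6$. Hence
\[
(1-\theta)(1+\theta')\ge\Bigl(1-\frac t6\Bigr)\Bigl(1+\frac t6+\frac{t^2}{18}\Bigr)=1+\frac{t^2(3-t)}{108}>1,
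\]
contradicting~\eqref{eq:prod}.
\end{proof}

\subsection{The Price of a Saturated Suffix}

\begin{thm}\label{thm:suffix}
If a routing for the \smt{} has a saturated suffix, then its throughput is at least $F^*/3$. No larger constant is valid for all instances. For permutation routings, no constant larger than $2/5$ is valid.
\end{thm}

\begin{proof}
Let $Q$ be the suffix, $L$ its complement, and $N=|Q|$. Put $J=k-Z_L$ and $Y=Z_Q$. These variables are independent, and the weights $w_j=\PP[J=j]$, for $1\le j\le N$, are log-concave.

If $J\le0$ or $J>N$, the tests in $L$ determine $f(x)$, and the given routing performs no test in $Q$. Otherwise there are two cases.
\begin{itemize}
\item If $1\le J\le Y$, then $f(x)=0$. Every strategy, whatever its order, must observe at least $J$ 0's in $Q$. The given routing observes exactly $J$ 0's there, and at most $N-Y$ 1's.
\item If $Y<J\le N$, then $f(x)=1$. Every strategy must observe at least $N+1-J$ 1's in $Q$. The given routing observes exactly that many 1's there, and at most $Y$ 0's.
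\end{itemize}
So every strategy observes at least $\E A(Y)$ 0's in $Q$ in expectation. A strategy used by the routing observes at most
\[
\E\bigl[A(Y)+Y\,\Wb(Y)\bigr]=3\,\E A(Y)+\E\,a(Y).
\]
If $\E\,a(Y)\le0$, apply Lemmas~\ref{lem:compare} and~\ref{lem:count} with $y_i=q_i$ on $Q$, $y_i=0$ on $L$, $C=3\,\E A(Y)$ and $\rho=1/3$. Otherwise $\E\,b(Y)\le0$ by Lemma~\ref{lem:lc}. The same argument then applies to the 1's, with $y_i=p_i$ on $Q$ and $C=3\,\E B(Y)$. This proves the guarantee.

\medskip\noindent{\em The examples.}
In both examples, $Q=S_0\cup S_1$ with $|S_0|=m$. The tests in $S_0$ have $p_i=\varepsilon$, and those in $S_1$ have $q_i=\varepsilon$. We describe a {\em slow} rule that performs $L$ first. We set the rate limits in $Q$ equal to its loads, and those in $L$ equal to $3$. One unit of flow along the slow rule then has a saturated suffix.

We compare it with the following {\em fast} rule. Perform $L$. If $J\le m$, continue with $S_0$ and then $S_1$; otherwise continue with $S_1$ and then $S_0$. All rules use uniformly random orders within $S_0$ and $S_1$, and stop when $f(x)$ is known.

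Loads are continuous in $\varepsilon$. We let $\varepsilon\to0$ before taking any other limit, and so may calculate with $\varepsilon=0$. For $1\le J\le m$, the fast rule then performs just $J$ tests in $Q$, all from $S_0$. For $m<J\le N$, it performs just $N+1-J$, all from $S_1$.

\medskip\noindent{\em The constant $1/3$.}
As in~\cite{NRS}, let $|S_1|=m$, let $L$ consist of $2h$ tests with $p_i=1/2$, and let $k=h+m$. As $h\to\infty$, the ratios between $w_1,\dots,w_{2m}$ tend to $1$. The slow rule orders $S_0$ and $S_1$ in the opposite way to the fast rule.

Divide all expectations by $w_1$. In the limit, the fast rule performs $m(m+1)/2$ tests in each of $S_0$ and $S_1$, and the slow rule performs $m(m+1)/2+m^2$. So $F^*\ge(3m+1)/(m+1)-o(1)$, and this tends to $3$ as $m\to\infty$.

\medskip\noindent{\em The constant $2/5$.}
Let $\gamma=(2/5)^{1/m}$ and $|S_1|=M^2$. Let $L$ consist of $2h$ tests with $p_i/q_i=\gamma$, and let $k=h$. The slow rule uses the order $L$, then all but $M$ tests of $S_1$, then $S_0$, then the rest of $S_1$. This is a permutation routing.

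Condition on $1\le J\le N$, and let $h\to\infty$ and then $M\to\infty$. Since $w_{j+1}/w_j\to\gamma$, the variable $J$ becomes geometric, with $\PP[J>j]=\gamma^j$. When $J\le M$, the slow rule performs the first $M^2-M$ tests of $S_1$, followed by $\min(J,m)$ tests of $S_0$. Its loads therefore tend to $1$ in $S_1$, and to
\[
\eta=\frac{\E\min(J,m)}{m}=\frac{3/5}{m(1-\gamma)}
\]
in $S_0$. The limiting loads of the fast rule are at most $\PP[J>m]=2/5$ in $S_1$, and are $\eta-2/5$ in $S_0$.

As $m\to\infty$, we have $\eta\to(3/5)/\ln(5/2)<2/3$. So $\eta-2/5<\frac25\eta$ for a large fixed $m$, and then $F^*\ge5/2-o(1)$.
\end{proof}

\section{An Equalizing Algorithm for the \smt}

It remains to show that a routing with a saturated suffix always exists. We follow the Equalizing Algorithm of Condon et al.~\cite{CDHW}, in the form used in~\cite{HOS}. It groups processors of equal residual capacity into {\em megaprocessors}, and spreads flow over the cyclic shifts of each group so that its members stay equal. For standard testing, we replace the closed-form proportions of those papers by a stationary distribution.

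\begin{lem}\label{lem:cyclic}
Fix an ordered partition of the tests into groups, and a cyclic order on each group. Suppose an item visits the groups in order, and goes once around each from a random starting test, stopping when $f(x)$ is known. Then the distribution of the starting test in each group can be chosen so that all members of that group have equal load. These distributions and loads can be computed with polynomially many arithmetic operations.
\end{lem}

\begin{proof}
Identify a group of size $m$ with $\mathbb Z/m\mathbb Z$. Let $\ell\in\{0,\dots,m\}$ be the number of its tests performed from starting point $s$. This number depends on $x$ and $s$, but not on the orders used within earlier groups. For every $i$ in the group,
\[
\mathbf 1[i\text{ is performed}]-\mathbf 1[i-1\text{ is performed}]=\mathbf 1[s=i]-\mathbf 1[s+\ell=i].
\]
With $x$ random, the map $s\mapsto s+\ell$ defines a Markov chain on the group. Draw $s$ from a stationary distribution of this chain, independently of $x$. The right side then has expectation $0$, so the loads are equal.

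The transition probabilities and loads are computed by dynamic programming over the number of tests performed and the number failed. A stationary distribution is found by Gaussian elimination on a closed communicating class.
\end{proof}

\begin{thm}\label{thm:alg}
Every instance of the \smt{} has a permutation routing with a saturated suffix, and a representation of one can be computed with polynomially many arithmetic operations. Its throughput is at least $F^*/3$, and at least $(1-1/e)F^*$ if all rate limits are equal.
\end{thm}

\begin{proof}
Group the processors by residual capacity, and order the groups from largest capacity to smallest. Send flow as in Lemma~\ref{lem:cyclic}, choosing the starting tests of different groups independently. Continue until two adjacent groups have equal residual capacity, or the last group is saturated. One of these must occur, since the first group has positive load. If the last group is saturated, stop. Otherwise merge the groups that have become equal, and repeat.

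There are at most $n$ rounds. Each is represented by its groups, its starting distributions and its amount of flow. Only adjacent groups are merged, so the final last group is a suffix of every permutation used. Theorem~\ref{thm:suffix} therefore applies. If all rate limits are equal, there is a single group, and Theorem~\ref{thm:all} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} R.~E. Barlow and F.~Proschan. {\em Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{BD} Y.~Ben-Dov. Optimal testing procedures for special structures of coherent systems. {\em Management Science}, 27(12), 1981.

\bibitem{BSW} I.~Benjamini, O.~Schramm, and D.~B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. In {\em STOC}, 2005.

\bibitem{CDHW} A.~Condon, A.~Deshpande, L.~Hellerstein, and N.~Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. {\em ACM Transactions on Algorithms}, 5(2), 2009.

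\bibitem{DH} A.~Deshpande and L.~Hellerstein. Parallel pipelined filter ordering with precedence constraints. {\em ACM Transactions on Algorithms}, 8(4), 2012.

\bibitem{GGHK} D.~Gkenosis, N.~Grammel, L.~Hellerstein, and D.~Kletenik. The stochastic score classification problem. arXiv:1806.10660, 2018.

\bibitem{HL} L.~Hellerstein and T.~Lidbetter. A game theoretic approach to a problem in polymatroid maximization. arXiv:2104.10236, 2021.

\bibitem{HOS} L.~Hellerstein, \"O.~\"Ozkan, and L.~Sellie. Max-throughput for (conservative) $k$-of-$n$ testing. arXiv:1109.3401, 2011.

\bibitem{KPB} S.~Karlin, F.~Proschan, and R.~E. Barlow. Moment inequalities of P\'olya frequency functions. {\em Pacific Journal of Mathematics}, 11, 1961.

\bibitem{Kod} M.~S. Kodialam. The throughput of sequential testing. In {\em IPCO}, 2001.

\bibitem{NRS} M.~A. Nielsen, L.~Rohwedder, and K.~Schewior. Non-adaptive evaluation of $k$-of-$n$ functions: Tight gap and a unit-cost PTAS. arXiv:2507.05877, 2025.

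\bibitem{OSSS} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~A. Servedio. Every decision tree has an influential variable. In {\em FOCS}, 2005.

\bibitem{SB} S.~Salloum and M.~A. Breuer. An optimum testing algorithm for some symmetric coherent systems. {\em Journal of Mathematical Analysis and Applications}, 101, 1984.

\bibitem{SS} O.~Schramm and J.~E. Steif. Quantitative noise sensitivity and exceptional times for percolation. {\em Annals of Mathematics}, 171, 2010.

\bibitem{TT} W.~Tang and F.~Tang. The Poisson binomial distribution: Old \& new. arXiv:1908.10024, 2019.

\end{thebibliography}

\end{document}
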